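# Phase transitions for objective Bayesian multiplicity correction in Gaussian graphical models

Claude

*Autonomous unpublished manuscript*

## Summary

This paper determines when the default procedure of Carvalho & Scott (2009) controls false edges as independent noise variables are appended to a fixed, arbitrary Gaussian model. Let the sample size $n$ and dimension $p$ diverge, with $n^{-1}\log p$ converging to a finite limit. Take the training fraction $1/n$ and admit all decomposable graphs whose cliques have fewer than $n$ nodes. Away from three boundaries, the posterior has four phases. Below $p=2n$ it includes no edge at a noise node. Between $2n$ and $n^2$ it includes asymptotically the largest possible number. Between $n^2$ and $(\cosh1)^{n/2}$ control returns, and the number has an explicit negative binomial limit given the graph on the other nodes. Beyond that it grows exponentially in $n$. The first boundary is sharp in its constant and the others in their exponents. For fixed $n$, no training fraction keeps the number bounded as $p$ grows. A simple modification gives control at every finite exponential rate.

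*Some key words:* Bayesian model selection; Decomposable graph; Fractional Bayes factor; Multiple hypothesis testing; Phase transition.

## 1. Multiplicity in Bayesian graphical models

### 1·1. *Introduction*

Choosing a graph on $p$ variables amounts to testing $m=p(p-1)/2$ dependent hypotheses. A main attraction of the Bayesian approach is that a prior on the edge-inclusion probability should adjust for this without tuning (Scott & Berger, 2006, 2010). Carvalho & Scott (2009) combined such a prior with fractional Bayes factors (O'Hagan, 1995). Their evidence for the adjustment was an experiment in which a fixed model was padded with more and more noise variables, and the number of false edges did not grow.

We solve that experiment asymptotically, for the procedure as they defined it. Write $\alpha=\lim n^{-1}\log p<\infty$ and fix $\epsilon>0$. With training fraction $1/n$ and cliques of at most $n-1$ nodes, the outcome is as follows.

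| Dimension | Edges at noise nodes in a posterior draw |
|---|---|
| $p\le(2-\epsilon)n$ | none |
| $(2+\epsilon)n\le p\le n^{2-\epsilon}$ | $\{1+o(1)\}(np-n^2/2)$ |
| $p\ge n^{2+\epsilon}$ and $2\alpha<\log\cosh1$ | conditionally negative binomial; none if $\alpha=0$ |
| $2\alpha>\log\cosh1$ | $\exp\{n\min(2\alpha-\log\cosh1,\ \alpha)+o(n)\}$ |

Adding noise variables therefore breaks the correction, then restores it, then breaks it again. The first failure comes from nearly singular cliques. The second occurs because the fractional Bayes factor for an absent edge has expectation greater than one. Since $(\cosh1)^{n/2}$ is about 670 at $n=30$, the last boundary need not be remote.

The closest earlier results give sufficient conditions for consistency of more heavily penalized procedures. Niu et al. (2021) take $p=O(n^a)$ with $a<1/3$ and an edge probability that is exponentially small in a power of $n$. Lee & Cao (2021) allow $p\gg n$, but cap the number of edges, add a complexity penalty and make $g$ a large negative power of $\max(n,p)$. Both let the true graph grow, under signal-strength conditions. Our signal block is fixed, but its graph need not be decomposable, its edges need not be detectable, and we obtain converses and limit laws. Outside graphical models, Castillo & Roquain (2020) study frequentist errors of spike-and-slab testing, and Womack & Taylor-Rodríguez (2026) argue from prior odds and simulations that beta-binomial priors undercorrect in regression.

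### 1·2. *Notation and the default posterior*

The $n$ rows of $X$ are independent $N(0,\Sigma)$. The matrix $\Sigma$ is block diagonal, with a positive-definite block $\Sigma_0$ on a set $A$ of $q\ge0$ signal nodes and a diagonal block on the remaining noise nodes. An edge is *spurious* if it has a noise endpoint. A graph $G$ has $|G|$ edges, of which $N=N(G)$ are spurious, and the others form the graph $G_A$. Cliques are maximal complete sets. For perfect numberings and junction trees, see Lauritzen (1996).

The model space consists of all decomposable graphs whose cliques have at most $\omega$ nodes, where $2\le\omega\le n-1$. Let $B(G)$ be the fractional Bayes factor against the empty graph, with training fraction $g=b/n$. Under the prior (16) of Carvalho & Scott (2009), the posterior probability of $G$ is proportional to its *weight*

$$Q(G)=B(G)\Big/\binom m{|G|}.$$

An edge is *flagged* if its posterior inclusion probability exceeds $1/2$. A statement holds *a posteriori* if its posterior probability tends to one in probability.

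In a perfect numbering, the lower-numbered neighbours of $v$, called its parents, form a complete set of size $d_v$. Let $R_v^2$ be the uncentred coefficient of determination of column $v$ on its parents, and put $\xi_v=-\log(1-R_v^2)$. In equation (8) of Carvalho & Scott (2009), a clique or separator $C$ of size $k$ contributes, up to the $k$th power of a constant,

$$g^{k(b+k-1)/2}\,|X_C'X_C|^{-(n-b)/2}\prod_{i=0}^{k-1}\frac{\Gamma\{(n+i)/2\}}{\Gamma\{(b+i)/2\}}.$$

Adding nodes one at a time gives the local form (compare Consonni & La Rocca, 2012)

$$B(G)=\prod_vW_v,\qquad W_v=K_{d_v}e^{(n-b)\xi_v/2},\qquad K_d=g^d\frac{\Gamma\{(n+d)/2\}\Gamma(b/2)}{\Gamma(n/2)\Gamma\{(b+d)/2\}}.\tag{1}$$

Fix $G$ and condition on the signal columns. Revealing the noise columns in order shows that their $R_v^2$ are independent $\mathrm{Be}\{d_v/2,(n-d_v)/2\}$ variables.

### 1·3. *Asymptotic framework*

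Except in Lemma 1 and Theorem 3, we always assume the first of the following conditions.

*Condition* 1. The quantities $q$, $\Sigma_0$ and $b\ge1$ are fixed, $n,p\to\infty$, and $n^{-1}\log p\to\alpha\in[0,\infty)$.

*Condition* 2. For some fixed $\epsilon\in(0,1)$ and each large $n$, at least one of $p\le(2-\epsilon)n$, $p\ge n^{2+\epsilon}$ and $\omega\le(1-\epsilon)n$ holds.

The letters $M$ and $c$ denote positive constants that may change between lines. Stirling's formula gives, uniformly for $1\le d\le n$,

$$K_d=(nd)^{-d/2}e^{O(d)},\quad\text{so that}\quad K_d\le(Mn^{-1/2})^d,\quad K_d=n^{-d}e^{O(n)}.\tag{2}$$

Let $\mathrm{pr}_0$ denote probability when $\Sigma=I$. The $N(0,\Sigma_0)$ density is bounded by a multiple of a spherical normal density. Hence every event $E$ that is invariant under rescaling of columns satisfies

$$\mathrm{pr}(E)\le e^{Mn}\,\mathrm{pr}_0(E).\tag{3}$$

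## 2. Fractional Bayes factors under noise

### 2·1. *A single edge*

For a pair $e$ of noise nodes with uncentred sample correlation $\hat\rho_e$, put $Z_e=\operatorname{artanh}|\hat\rho_e|$. The Bayes factor for this edge is $B_e=K_1(\cosh Z_e)^{n-b}$. Define

$$\Lambda(z)=\frac{b\,\Gamma(b/2)}{\pi^{1/2}\,\Gamma\{(b+1)/2\}}\int_0^z(\cosh y)^{1-b}\,\mathrm dy.$$

For the default $b=1$, this is simply $\Lambda(z)=z$.

**Lemma 1.** *For $0<b<n$, we have $E\{B_e1(Z_e\le z)\}=(1-1/n)\Lambda(z)$ and $E(B_e)>1$. If $b\ge1$, then $\mathrm{pr}(B_e>x)\le K_1/x$ for all $x>0$.*

*Proof.* The density of $Z_e$ is $2\Gamma(n/2)[\pi^{1/2}\Gamma\{(n-1)/2\}]^{-1}(\cosh z)^{1-n}$. Multiplying by $B_e$ gives the identity. The limit $\Lambda(\infty)$ is infinite for $b\le1$ and equals $b/(b-1)>n/(n-1)$ otherwise. Finally, $\cosh(z+y)\ge\cosh z\cosh y$ for $y,z\ge0$. Thus $\mathrm{pr}(Z_e>z)\le(\cosh z)^{1-n}$, which implies the tail bound. □

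The excess mean reflects the familiar fact that a default Bayes factor need not correspond to a proper prior (Berger & Pericchi, 2001). Truncated null means also drive the empirical-Bayes analysis of Johnstone & Silverman (2004). The relevant constants here are

$$\lambda=\Lambda(\operatorname{arcosh}e^{2\alpha}),\qquad z_c=\Lambda^{-1}(1),\qquad\beta_c=\log\cosh z_c.$$

Thus $\lambda<1$ exactly when $2\alpha<\beta_c$, and $z_c=1$ when $b=1$.

### 2·2. *Forests*

Let $a_i=i!\,m^{-i}\sum_T\prod_{e\in T}B_e$, where the sum is over forests $T$ with $i$ edges on the noise nodes.

**Lemma 2.** *Let $1\le x\le m$, $n^{-1}\log x\to\beta$ and $\mu=\Lambda(\operatorname{arcosh}e^\beta)$. Each of the following has probability tending to one:*

(i) *for fixed $\nu>\mu$, $a_i\le Me^{\nu m/x}\nu^i$ for all $i$;*

(ii) *for fixed $0<\nu<\mu$ and a given sequence $i$ with $i=o(p)$ and $i=O(m/x)$, $a_i\ge\nu^i$.*

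*Moreover, $a_i\to\lambda^i$ in probability for each fixed $i$.*

*Proof.* Put $\bar B_e=B_e1(B_e\le x)$. Lemma 1 and integration of its tail bound give

$$E(\bar B_e)\to\mu,\quad E(\bar B_e^2)\le2K_1x,\quad xE\{\log(1+B_e/x)\}\to\mu,\quad xE\{\log^2(1+B_e/x)\}=O(K_1).$$

Let $\Phi(r)=\sum_e\log(1+rB_e)$. The $B_e$ are pairwise independent and $K_1\to0$. By Chebyshev's inequality, both $m^{-1}\sum_e\bar B_e$ and $x\Phi(1/x)/m$ tend to $\mu$ in probability.

For (i), take $\mu<\nu_0<\nu$. Since $\Phi$ increases and $\Phi(r)/r$ decreases, with probability tending to one $\Phi(r)\le\nu_0m\max(r,1/x)$ for all $r$. Now $a_i\le i!(mr)^{-i}e^{\Phi(r)}$. For $i\ge1$, the choice $r=i/(\nu_0m)$ gives $a_i\le e\,i^{1/2}\nu_0^ie^{\nu_0m/x}$.

For (ii), let $\sigma_v=\sum_{e\ni v}\bar B_e$, so that $E(\sum_v\sigma_v^2)=O(mK_1x+p^3)$. Choose $i$ disjoint edges in succession. By the Cauchy–Schwarz inequality, the values $\bar B_e$ excluded at any step sum to at most $(2i\sum_v\sigma_v^2)^{1/2}=o_p(m)$. Therefore $a_i^{1/i}\ge\mu-o_p(1)$.

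For the last claim take $x=m$. With probability tending to one $\max_eB_e\le m$, and then $a_i\le(m^{-1}\sum_e\bar B_e)^i$. □

### 2·3. *Graphs with cycles*

The *core* of $G$ is obtained by deleting every edge that joins two noise nodes and lies on no cycle. It is decomposable. If $G$ has core $F$ and the deleted edges form the forest $T$, then $B(G)=B(F)\prod_{e\in T}B_e$. A core is *trivial* if $F=F_A$. For constants $D\ge1$ and $\eta\in(0,1/4]$, write

$$r_f=D(f+p^{1-\eta})/m,\qquad V(F)=r_f^{\,f}\,B(F)/B(F_A),\qquad f=N(F).$$

**Lemma 3.** *For each $\nu\in(0,1)$ there are $s>1$, $D$ and $M$ with the following property. Suppose $a_i\le\Xi\nu^i$ for all $i$ in a set $I$. Then the sum of $s^{N(G)}Q(G)$ over graphs with core $F$ and $|T|\in I$ is at most $M\,\Xi\,V(F)Q(F_A)$.*

*Proof.* Let $k=|F_A|$. Use $i<p$ and the bound $l(l-1)\cdots(l-f+1)\ge(l/e)^f$ for integers $l\ge f$. The graphs with $|T|=i$ then have total weight at most

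$$Q(F_A)\frac{B(F)}{B(F_A)}\,a_i\{1+o(1)\}^i\binom{k+f+i}{i}\frac{(k+f)!}{k!}\Big(\frac3m\Big)^f.$$

Choose $s\nu<\nu_1<1$. Then apply $\sum_i\binom{k+f+i}i\nu_1^i=(1-\nu_1)^{-k-f-1}$ and $(k+f)!/k!\le\{(k+1)f\}^f$. □

The main difficulty is to sum $V(F)$ over all cores. Expectations are useless for this, since $E(W_v)=\infty$ whenever $d_v\ge b$.

For each core, fix a junction tree for every component and attach these trees to an empty root. Number the nodes clique by clique, with ancestors first. Arrange that a component meeting $A$ starts at a signal node. Given a fixed $\delta\in(0,\eta/8]$, call $F$ *heavy* if it has a clique with more than $\delta n$ nodes, and *light* otherwise. Let $U$ be the union of $A$ and all such cliques. Call $v$ *high* if $d_v\ge(1-\delta)n$, and let $h$ be the number of high nodes. Put

$$f_U=\sum_{v\in U}d_v,\qquad L=\max\{0,\log(p/n)\},\qquad L'=\min(L,3\log n).$$

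Define $\Delta(F)=0$ for light cores and, for heavy cores,

$$\Delta(F)=\tfrac12nh(3\log n+\log\log p-L')-(1-20\delta)f_U\log n.\tag{4}$$

**Proposition 1.** *For fixed $D$, $\eta$ and $\delta$ as above, the sum of $V(F)e^{-\Delta(F)}$ over all nontrivial cores tends to zero in probability.*

The proof is in the Appendix. To use the proposition, suppose $h\ge1$. The parents of the first high node form a complete subset of $U$ containing no high node. For large $n$, it follows that

$$f_U\ge(1-3\delta)(nh+n^2/2),\qquad h\le p-(1-\delta)n.\tag{5}$$

**Lemma 4.** *Under Condition 2, for fixed $D$ and $\eta$, the sum of $V(F)$ over all nontrivial cores tends to zero in probability.*

*Proof.* We show that $\Delta\le0$ when $\delta$ is small. This is clear if $h=0$, which is forced when $\omega\le(1-\epsilon)n$. Let $h\ge1$. If $p\le(2-\epsilon)n$, then (4) and (5) give

$$\Delta/\log n\le n(h-n)/2+O(\delta n^2)\le\{-\epsilon/2+O(\delta)\}n^2.$$

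If $p\ge n^{2+\epsilon}$, the bracket multiplying $nh/2$ in (4) is at most $(2-\epsilon/2)\log n$. Indeed, it is at most $\{2-\epsilon+o(1)\}\log n$ for $p\le n^4$, and otherwise equals $\log\log p\le\log n+O(1)$. Hence $\Delta\le\{-\epsilon/4+O(\delta)\}nh\log n$. □

Below, $Q_A$ denotes the total weight of the graphs without spurious edges.

## 3. When the correction works

### 3·1. *The law of the spurious edges*

**Theorem 1.** *Assume Conditions 1 and 2, and let $2\alpha<\beta_c$. The total variation distance between the posterior law of $(G_A,N)$ and the law*

$$\pi^*(H,i)\propto B(H)\,m^{-|H|}\,\frac{(|H|+i)!}{i!}\,\lambda^i\qquad(i=0,1,\ldots)$$

*tends to zero in probability. Here $H$ ranges over the graphs on $A$ in the model space. Under $\pi^*$, given $H$, the count $N$ is negative binomial with index $|H|+1$ and mean $(|H|+1)\lambda/(1-\lambda)$. Furthermore, $E(N\mid X)=O_p(1)$, and the largest inclusion probability of a spurious edge tends to zero in probability.*

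*Proof.* Lemma 2(i) with $x=m$ gives $a_i\le M\nu^i$ for some $\nu<1$. By Lemmas 3 and 4, $\sum_Gs^{N(G)}Q(G)=O_p(Q_A)$, and nontrivial cores contribute $o_p(Q_A)$. Since the total weight is at least $Q_A$, we have $E(s^N\mid X)=O_p(1)$, and the core is trivial a posteriori.

For fixed $i$, the graphs with core $H$ and $N=i$ have total weight

$$\{1+o(1)\}B(H)m^{-|H|}(|H|+i)!\,a_i/i!.$$

As $a_i\to\lambda^i$, the exponential moment bound yields convergence in total variation.

Now let $K\to\infty$ with $K\le p$. Deleting $e$ is an injective map on graphs containing $e$, so

$$\mathrm{pr}(e\in G,\ \text{trivial core},\ N\le K\mid X)\le2KB_e/m.\tag{6}$$

Lemma 1 gives $\max_eB_e=O_p(mn^{-1/2})$, so the choice $K=\min(n,p)^{1/4}$ makes (6) uniformly $o_p(1)$. Edges between signal and noise nodes occur only in nontrivial cores. □

### 3·2. *Consistency and a modified default*

**Corollary 1.** *Assume Conditions 1 and 2, and suppose that the graph $G_0$ of $\Sigma^{-1}$ is in the model space. Then $\mathrm{pr}(G_0\mid X)\to1$ in probability if and only if $\alpha=0$.*

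*Proof.* The graphs formed by adding one noise pair to $G_0$ have total weight at least $a_1Q(G_0)$, and $a_1\to\lambda$. Thus $\alpha=0$ is necessary. If $\alpha=0$, Theorem 1 gives $N=0$ a posteriori, and only finitely many graphs $H$ remain. If $H$ omits a true edge, $B(H)/B(G_0)$ is exponentially small in $n$ by the law of large numbers, while the prior odds are $e^{o(n)}$. If $H$ strictly contains $G_0$, Wilks' theorem and (2) give $B(H)/B(G_0)=O_p(n^{-1/2})$, and the prior odds are below one. □

**Corollary 2.** *Take $g=2/n$ and $\omega=\lfloor n/2\rfloor$, and multiply the prior by $2^{-|G|}$. Under Condition 1 alone, the conclusions of Theorem 1 hold with $\lambda/2$ in place of $\lambda$ and $2^{-|H|}B(H)$ in place of $B(H)$.*

*Proof.* The change replaces $K_d$ by $2^{-d}K_d$ and $\Lambda$ by $\Lambda/2$. It preserves (2) and the tail bound in Lemma 1, which are the only other properties of $K_d$ used. Condition 2 holds, and $\lambda<\Lambda(\infty)=2$ for every finite $\alpha$. □

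## 4. Breakdown in very high dimensions

### 4·1. *Beyond the critical rate*

A multiplicity correction should demand stronger evidence as more pairs are examined. Just past the critical rate, the demand stops increasing. For $b=1$ it stays at an absolute sample correlation of $\tanh1\approx0.76$.

**Theorem 2.** *Assume Condition 1 and let $2\alpha>\beta_c$. For every $\epsilon>0$, a posteriori,*

$$|n^{-1}\log N-\min(2\alpha-\beta_c,\ \alpha)|<\epsilon.$$

*Suppose also that $\alpha<\beta_c$, and let $\epsilon$ be small. With probability tending to one, every flagged spurious edge is a noise pair with $Z_e>z_c-\epsilon$. A fraction $1-o_p(1)$ of the noise pairs with $Z_e>z_c+\epsilon$ are flagged. The number of flagged spurious edges is $\exp\{n(2\alpha-\beta_c)+o_p(n)\}$.*

*Proof.* Condition 2 holds because $\alpha>0$. Take $0<\beta<\beta_c$ and $x=e^{n\beta}$. Lemmas 2(i), 3 and 4 give $E(s^N\mid X)=O_p(e^{m/x})$. Hence a posteriori $N\le K$, where $K=Mme^{-n\beta}$. Lemma 2(i) with $x=m$ gives $a_i\le M^{i+1}\le(2M)^p2^{-i}$ for $i<p$. The same argument therefore shows that $N\le Mp$ a posteriori.

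For the lower bound, take $\beta_c<\beta'<2\alpha$ and $i^*=\lfloor\min(me^{-n\beta'},p/n)\rfloor$. By Lemma 2(ii), the total weight is at least $a_{i^*}Q_A\ge\nu^{i^*}Q_A$ for some $\nu>1$. For $i\le ci^*$ we have $a_i\le(2M)^{ci^*+1}2^{-i}$. By Lemmas 3 and 4, graphs with $N\le ci^*$ have weight $O_p\{(2M)^{ci^*}Q_A\}$, which is negligible for small $c$. Letting $\beta$ and $\beta'$ approach $\beta_c$ proves the first claim.

Now let $\alpha<\beta_c$. We may choose $\beta$ and $\eta$ so that $K\le p^{1-\eta}$. Suppose $G$ has core $F$ and $N(G)\le K$. Deleting the spurious edges of $F$ gives a graph $G'$ with $Q(G)\le V(F)Q(G')$, when $D=2$. This map is injective for each $F$, so Lemma 4 shows that the core is trivial a posteriori. By (6), a flagged spurious edge must be a noise pair with $B_e\ge ce^{n\beta}$. For $\beta$ near $\beta_c$, this implies $Z_e>z_c-\epsilon$.

Conversely, let $e=\{v,w\}$ have $Z_e>z_c+\epsilon$, and take $\beta'<\log\cosh(z_c+\epsilon)<2\alpha$. If $v$ is isolated and $N>ci^*$, adding $e$ multiplies the weight by at least $cB_ei^*/m\ge e^{cn}$. Together with (6), this gives, uniformly in such $e$,

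$$\mathrm{pr}(e\notin G\mid X)\le o_p(1)+\sum_{y\notin A\cup e}\min(1,\,2KB_{\{v,y\}}/m).$$

The sum is independent of $Z_e$, and its mean is $O(pK/m)=o(1)$ by Lemma 1. For fixed $z>0$ with $\log\cosh z<2\alpha$, pairwise independence shows that the number of noise pairs with $Z_e>z$ is

$$\{1+o_p(1)\}\,m\,\mathrm{pr}(Z_e>z)=\exp\{n(2\alpha-\log\cosh z)+o_p(n)\}.$$

Markov's inequality gives the claim about the fraction flagged, and letting $\epsilon\to0$ gives the count. □

### 4·2. *Choice of g*

When the sample is fixed and only the noise grows, changing the training fraction cannot help.

**Theorem 3.** *Fix $n\ge3$, $q$, $\Sigma_0$, $2\le\omega\le n-1$ and any $g\in(0,1)$. There is $c>0$ such that $N\ge cp/\log p$ a posteriori as $p\to\infty$.*

*Proof.* By Lemma 1, there is a constant $x$ with $E\{B_e1(B_e\le x)\}>1$. Choose disjoint edges as in Lemma 2. Each choice excludes truncated Bayes factors summing to at most $2px$. Hence, with probability tending to one, $a_i\ge\nu^i$ for some $\nu>1$ and $i=\lfloor cp\rfloor$, so the total weight is at least $e^{cp}$.

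There are at most $p^n$ choices of a node and its parents. The beta laws and (3) show that, with probability tending to one, all have $1-R^2\ge p^{-M}$. Then $B(G)\le p^{M|G|}$, so graphs with at most $K$ edges have total weight at most $(K+1)p^{MK}$. This is negligible when $K$ is a small multiple of $p/\log p$. □

## 5. Saturation in moderate dimensions

### 5·1. *The window between 2n and n²*

A decomposable graph with $p\ge n$ and cliques of at most $n-1$ nodes has at most $(n-2)p-(n-1)(n-2)/2\sim np-n^2/2$ edges. Inside the window, the posterior attains this bound asymptotically.

**Theorem 4.** *Assume Condition 1, and let $\omega=n-1$ and $(2+\epsilon)n\le p\le n^{2-\epsilon}$ for a fixed $\epsilon>0$. For every $\tau>0$, $N\ge(1-\tau)(np-n^2/2)$ a posteriori.*

The proof uses the following construction, which is given in the Appendix. Put

$$\Psi=n(p-n)\log(n/p^{1/2})-\tfrac12n^2\log n.$$

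**Lemma 5.** *Under the assumptions of Theorem 4, for each small $\delta>0$, the total weight is at least $Q_A\exp\{\Psi-O(\delta np\log n)\}$ with probability tending to one. The implied constant is absolute.*

*Proof of Theorem* 4. First, $\Psi\ge cnp\log n$, with $c$ depending only on $\epsilon$. If $p\le n^{1+\epsilon'}$, then $\Psi\ge\frac12n(p-2n-\epsilon'p)\log n$, which suffices for small $\epsilon'$. Otherwise $n=o(p)$ and $\log(n/p^{1/2})\ge\frac12\epsilon\log n$.

Since $\alpha=0$, Lemma 2 gives $a_i\le M2^{-i}$. Here $L'=\log(p/n)$, so for $h\ge1$, (4) and (5) give

$$\Delta(F)\le nh\log(n/p^{1/2})-\tfrac12n^2\log n+O(\delta np\log n).$$

For $h=0$ we have $\Delta\le0$. By Lemma 3 and Proposition 1, the graphs whose cores have $h\le(1-\tau/2)(p-n)$ have total weight at most

$$O_p(Q_A)\max\big[1,\ \exp\{\Psi-c\tau np\log n+O(\delta np\log n)\}\big].$$

For small $\delta$ this is negligible, by Lemma 5. Every remaining graph has $N\ge f_U-q^2\ge(1-\tau)(np-n^2/2)$, by (5). □

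### 5·2. *Remarks*

The two failures have different remedies. Saturation disappears once cliques are limited to any fixed fraction of $n$ below one. The exponential breakdown persists even when only forests are allowed. Corollary 2 removes both.

Theorem 4 concerns draws from the exact posterior. It does not identify the flagged edges in the window, nor does it say that a local search started at a sparse graph would find the saturated graphs. We have not treated the boundaries $p/n\to2$, $\log p/\log n\to2$ and $2\alpha=\beta_c$, or a growing signal block.

## Appendix

The proof of Proposition 1 combines two standard devices. Fractional moments handle nodes with few parents, and a union bound over encodings handles the others. Put

$$\theta=1-\eta/4,\qquad u=|U|,\qquad f'=\sum_{v\notin U}d_v,\qquad\rho=(f'+p^{1-\eta})/m.$$

### *Beta estimates*

**Lemma A1.** *Let $R^2\sim\mathrm{Be}\{d/2,(n-d)/2\}$, $\xi=-\log(1-R^2)$ and $j=n-d$.*

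(i) *The variable $t=\frac12j\{\xi-\log(en/j)\}_+$ satisfies $\mathrm{pr}(t>y)\le e^{-y}$.*

(ii) *If $d\le\delta n$, then $E(e^{\theta n\xi/2})\le(2/\delta)^{d/2}$ for large $n$. The same holds if $R^2\sim\mathrm{Be}\{d/2,(n-a-d)/2\}$ with $a\ge0$ and $a+d\le\delta n$.*

*Proof.* For $d\ge2$, integrating the density gives

$$\mathrm{pr}(1-R^2\le x)\le\frac{x^{j/2}\Gamma(n/2)}{\Gamma(j/2+1)\Gamma(d/2)}\le(enx/j)^{j/2}.$$

For $d=1$ the last bound follows from the proof of Lemma 1, and $d=0$ is trivial. This proves (i). The moment in (ii) equals

$$\frac{\Gamma\{(n-a)/2\}}{\Gamma\{(n-a-d)/2\}}\ \frac{\Gamma(x)}{\Gamma(x+d/2)},\qquad x=\tfrac12(n-a-d-\theta n)\ge\tfrac12\delta n.$$

The two ratios are at most $(n/2)^{d/2}$ and $(x/2)^{-d/2}$. □

By (2), it follows that $E(W_v^\theta)\le(Mn^{-1/3})^{d_v}$ for $v\notin U$.

### *Counting cores*

The parents of a node are determined by its last parent and a subset of that parent's own parents, specified by their positions in label order. We call this the relative code. The labels and relative codes of $u$ nodes have at most $\{p(p+1)2^n\}^u=e^{O(nu)}$ values.

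**Lemma A2.** *The number $\mathcal N$ of cores with given $u$ and $f'$ satisfies*

$$\mathcal N\rho^{\theta f'}n^{-f'/3}\le\exp[M\{1+f'+n(u-q)\}]\,p^{-\eta f'/2}.$$

*Proof.* Since $\rho\ge p^{-2}$, we have $\rho^\theta\le\rho p^{\eta/2}$. It suffices to prove the bound with $\rho^{f'}$ on the left and $p^{-\eta f'}$ on the right.

If $u>q$, record $U$ and its relative codes at cost $e^{O\{n(u-q)\}}$. If $u=q$, every noise parent of a signal node itself has a parent, by our choice of numbering. There are at most $f'$ such nodes, so the signal nodes have at most $2^{q(f'+q)}$ choices of parents once the rest is known. It remains to count the parent sets outside $U$.

*Case $f'\le p^{1-\eta}$.* Let $k$ be the number of nonisolated nodes outside $U$. Any such node without a parent starts a component with no signal node. That component contains a triangle, and hence a node with at least two parents. It follows that $k\le f'+u-q$. Put $y=k+u\le p$. Listing the $k$ nodes and then their parent edges gives at most

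$$\frac{p^k}{k!}\frac{(ky)^{f'}}{f'!}\le e^{k+y}(p/y)^ky^{f'}\le M^{f'+u}p^{f'+u-q}$$

choices. Sum over $k$ and use $\rho\le Mp^{-1-\eta}$.

*Case $f'>p^{1-\eta}$.* Here $\rho\le2f'/m$. If $p<n$, direct listing gives at most $p^{2f'}/f'!$ choices, and $n^{-f'/3}\le p^{-f'/3}$ suffices.

Suppose $p\ge n$. Outside $U$, let $k_0$ nodes have a single parent which is a signal node, let $k_1$ have a single parent which is a noise node, and let $k_2$ have several parents. Put $x=f'-k_0-k_1-k_2\ge k_2$. The parent edge of a node $v$ counted by $k_1$ lies in a triangle, because $F$ is a decomposable core. The third node $w$ of this triangle comes after $v$, and $v$ must be the second parent of $w$ in the numbering. Thus $w$ determines $v$, and $k_1\le k_2+u$. Hence $k_0+x\ge(f'-u)/3$. The number of relative codes is at most

$$\frac{(p^2)^{k_1+k_2}}{(k_1+k_2)!}\ \frac{(pq)^{k_0}}{k_0!}\ \frac{(np)^x}{x!}.$$

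Multiplying by $\rho^{f'}$ and using $(f')^i/i!\le e^{f'}$ gives at most $M^{f'}(n/p)^{(f'-u)/3}$. Now multiply by $n^{-f'/3}$ and sum over $k_0,k_1,k_2$. The result is at most $M^{f'}p^{(u-f')/3}$, which suffices because $p^{q/3}\le M^{f'}$. □

### *Large cliques*

A node is *introduced* by the first clique containing it. Call a clique *large* if it has more than $(1-\delta)n$ nodes, and let $u_1$ be the size of the union of the large cliques. Note that $f_U$ is at least the number of edges within $U$.

**Lemma A3.** *For large $n$, $\frac12n(u_1+h)\le f_U+2\delta nu_1$. In particular, $nu_1\le3f_U$.*

*Proof.* Let a large clique $C$ contain $k$ nodes that lie in no earlier large clique. They meet $k(2|C|-k-1)/2$ edges of $C$, and these edges are distinct for different $C$. Every high node is introduced by a large clique. The nodes introduced by $C$ have distinct values of $d_v$, so the number $h_C$ of high nodes among them is at most $\min(k,\delta n)$. Hence $nh_C\le k(n-k+\delta n)$, and

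$$n(k+h_C)\le k(2|C|-k-1)+4\delta nk.$$

Sum over $C$. □

Put $j_C=n+1-|C|\ge2$ and $J_0=\lfloor\delta n/2\rfloor$. Let $U^*\subset U$ consist of the nodes that have $d_v>\delta n$ or are introduced by a clique with $j_C\le J_0$.

**Lemma A4.** *For every $M_0$, with $\mathrm{pr}_0$-probability at least $1-e^{-M_0n}$ for large $n$, all heavy cores satisfy*

$$\frac n2\sum_{v\in U^*}\xi_v\le Lf_U+\tfrac12nh(3\log n+\log\log p-L')+18\delta f_U\log n+O(nu).$$

*Proof.* Define $j_v$ and $t_v$ as in Lemma A1. For a clique $C$ with separator $S_C$ from its parent, put

$$t_C=\frac{j_C}2\Big[\sum_{v\in C\setminus S_C}\{\xi_v-\log(en/j_v)\}\Big]_+\le\sum_{v\in C\setminus S_C}\frac{j_C}{j_v}t_v.\tag{A1}$$

The sum of the $\xi_v$ is a log ratio of determinants of sample correlation matrices. Thus $t_C$ depends on $F$ only through $(C,S_C)$. Also $j_v\ge j_C$ in (A1).

*Step 1: a reduced tree.* For $2\le J\le J_0$, let $\mathcal C_J$ be the set of cliques with $j_C\le J$, assumed nonempty. Let their union $U_J$ have $u_J\ge n/2$ nodes, of which $h_J$ are high. Retain from the junction tree only the root, the members of $\mathcal C_J$ and their pairwise nearest common ancestors. Intersect each with $U_J$ and call the results bags.

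The bags containing any given node form a subtree. There are at most $2u_J$ nonroot bags. Every leaf is in $\mathcal C_J$, and every nonroot bag outside $\mathcal C_J$ has at least two children. Put $\ell_J=\sum(j_C-2)$, summed over the leaves. For a bag $Y$ with parent $Y^-$, call the nodes of $Y\setminus Y^-$ new and those of $Y^-\setminus Y$ dropped. Each node of $U_J$ is new exactly once.

Working upwards, call a nonroot bag *coarse* if $|Y\cap Y^-|<(1-\delta)n$, or if $Y\notin\mathcal C_J$ and all its children are coarse. Call it *fine* otherwise. The new nodes of a fine bag are high.

There are at most $8u_J/(\delta n)$ coarse bags. To see this, give each coarse bag $Y$ of the first kind a path. If $Y\in\mathcal C_J$, the path is $Y$ alone. Otherwise it goes from $Y$ to its second child and then follows first children until it reaches $\mathcal C_J$. Its last bag has more than $(1-\delta/2)n$ nodes, so the path contains at least $\delta n/2$ new nodes. Each bag lies on at most two paths, so there are at most $4u_J/(\delta n)$ bags of the first kind. The other coarse bags each have at least two coarse children, and so are no more numerous.

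*Step 2: encoding.* The number dropped minus the number new at $Y$ equals $(n-1-|Y|)-(n-1-|Y^-|)$. Sum this over the fine bags. The first term cancels for any fine bag with a fine child. Every other fine bag is in $\mathcal C_J$, and is either a leaf or the parent of a coarse bag. The total number dropped at fine bags is therefore at most

$$h_J+\ell_J+8Ju_J/(\delta n).$$

We now encode the collection $\{(C,S_C):C\in\mathcal C_J\}$. Record the shape of the tree, the types of the bags, the numbers of new nodes and the numbers dropped at fine bags. Also mark which new nodes of each $C$ lie in $S_C$. Together these have $e^{O(u_J+\ell_J)}$ values.

Given its parent, a coarse bag with $k$ new nodes has at most $2^np^k/k!\le e^{kL+2n}$ choices. A fine bag with $k$ new and $l$ dropped nodes has at most $p^kn^l\le e^{kL}n^{k+l}$ choices. For given $(u_J,h_J,\ell_J)$, the logarithm of the number of collections is thus at most

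$$\mathcal E_J=u_JL+(2h_J+\ell_J)\log n+O(u_J+\ell_J+Ju_Jn^{-1}\log n).$$

*Step 3: a union bound.* Fix a collection and a core that produces it with these parameters. Under $\mathrm{pr}_0$ the $t_v$ are independent, and $j_C/j_v\le1/2$ unless $v$ is high. By (A1) and Lemma A1(i),

$$E_0\exp\Big\{\Big(1-\frac1{\log p}\Big)\sum_{C\in\mathcal C_J}t_C\Big\}\le(\log p)^{h_J}2^{u_J}.$$

Since $p\ge n/2$, we have $\mathcal E_J/\log p=O(u_J+\ell_J)$. Markov's inequality and a union bound give, for all these collections,

$$\sum_{C\in\mathcal C_J}t_C\le\mathcal E_J+h_J\log\log p+O(u_J+\ell_J).\tag{A2}$$

The failure probability is at most $e^{-M_1(u_J+\ell_J)}$, where $M_1$ can be made as large as desired by enlarging the implied constant. Summing over $J$, $u_J\ge n/2$, $h_J$ and $\ell_J$ leaves less than $e^{-M_0n}/2$.

*Step 4: summing the levels.* Put $\gamma_J=1/J-1/(J+1)$ for $J<J_0$, and $\gamma_{J_0}=1/J_0$. Then $\sum_{J\ge j}\gamma_J=1/j$. Multiplying (A2) by $n\gamma_J$ and summing over $J$ therefore bounds $\sum_Cnt_C/j_C$, where $C$ ranges over $\mathcal C_{J_0}$.

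For $w\in U_{J_0}$, let $j(w)$ be the least $j_C$ among cliques containing $w$. The degree of $w$ within $U$ is at least $n-j(w)$. Since $n/j\le(n-j)/2+1$ for $2\le j\le n$,

$$n\sum_J\gamma_Ju_J=\sum_w\frac n{j(w)}\le\min(f_U+u,\ \tfrac12nu_1).\tag{A3}$$

Next we claim that

$$\sum_J\gamma_J(2h_J+\ell_J)\le h.\tag{A4}$$

A high node $w\in U_{J_0}$ contributes $2/j(w)\le1$. A clique $C$ that is a leaf at some level contributes at most $(j_C-2)/j_C$. Such a clique has no larger descendant, so the last node $w$ that it introduces is high and has $j(w)=j_C$. The contributions of $C$ and $w$ sum to at most one, which proves (A4).

Also $\sum_J\gamma_Jh_J\le h/2$ and $\sum_J\gamma_JJ\le1+\log n$, so the error terms total $O(nu)$. The centring terms $\frac12n\log(en/j_v)$ total at most $\frac12nh\log n+O(nu)$. Hence the nodes introduced by $\mathcal C_{J_0}$ contribute to $\frac12n\sum\xi_v$ at most

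$$L\min(f_U+u,\ \tfrac12nu_1)+\tfrac12nh(3\log n+\log\log p)+O(nu).$$

By Lemma A3 and $L=O(n)$, the first term is at most

$$(L-L')(f_U+u)+\tfrac12L'nu_1\le Lf_U-\tfrac12L'nh+18\delta f_U\log n+O(nu).$$

*Step 5: the other nodes of $U^*$.* These have $j_v>\delta n/2$, so $n\xi_v/2\le O(n)+2t_v/\delta$. The nodes with $d_v>\delta n$ and their parent sets are determined by the relative codes of the graph induced on $U$, which have $e^{O(nu)}$ values. For each code, $E_0\exp(\sum t_v/2)\le2^u$, the sum being over those nodes. A union bound gives $\sum t_v=O(nu)$ for all heavy cores, except with probability $e^{-cn^2}$. □

### *Proof of Proposition 1*

*Light cores.* The numbering restricts to a perfect numbering of $F_A$, so

$$B(F)/B(F_A)=\prod_{v\notin A}W_v\prod_{v\in A}P_v.$$

If $v\in A$ has $a$ signal parents and $d$ noise parents, then $P_v=(K_{a+d}/K_a)(1-R^2)^{-(n-b)/2}$. Here $R^2$ is the partial coefficient of determination, whose law given the signal columns is $\mathrm{Be}\{d/2,(n-a-d)/2\}$. By (2) and Lemma A1(ii), $E(P_v^\theta)\le(Mn^{-1/3})^d$. There are at most $q2^qp^d$ choices of $v$ and its parents. With probability tending to one, therefore, $P_v\le p^{d/\theta}$ for all of them.

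Let $k=f-f'$ be the number of edges from noise parents to signal nodes. Then $k\le qf'$, so a nontrivial core has $f'\ge1$ and $r_f\le M\rho$. Also $k\le q(2f)^{1/2}$, because parent sets are complete. We claim that $(r_fp^{1/\theta})^k\le M^f$. If $f\le p^{1-\eta}$, this follows from $r_f\le Mp^{-1-\eta}$. Otherwise it follows from $r_f\le M$ and $k\log p=O(f)$.

The sum over nontrivial light cores is thus bounded by $\sum_F(M\rho)^{f'}\prod_{v\notin A}W_v$. Use $(\sum x_i)^\theta\le\sum x_i^\theta$, independence and Lemma A2. The $\theta$th moment of this bound is at most

$$M\sum_{f'\ge1}(Mp^{-\eta/2})^{f'}\to0.$$

*Heavy cores.* Work under $\mathrm{pr}_0$. Here $u>\delta n$ and $cnu\le f_U\le nu$. Since $1/B(F_A)\le n^M$ and $r_f\ge1/m$,

$$V(F)\le e^{O(n)}r_f^{\,f_U+f'}B(F).$$

From $f\le\min(m,np)$ we get $r_f\le Me^{-L}$. From $f\le f'+f_U$ we get $r_f^{\,f'}\le(D\rho)^{f'}e^{f_U}$. By (2), $\prod_{v\in U}K_{d_v}\le n^{-f_U}e^{O(nu)}$. On the event of Lemma A4, it follows that, for large $n$,

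$$V(F)e^{-\Delta(F)}\le e^{-\delta f_U\log n}(D\rho)^{f'}\prod_{v\notin U}W_v\prod_{v\in U\setminus U^*}e^{n\xi_v/2}.$$

All nodes in these products have $d_v\le\delta n$. By Lemmas A1(ii) and A2, the sum of the right-hand sides has $\theta$th moment at most

$$\sum_{u>\delta n}e^{-cnu\log n+O(nu)}\sum_{f'\ge0}(Mp^{-\eta/2})^{f'}\le e^{-n^2}.$$

The sum over heavy cores therefore exceeds $1/n$ with $\mathrm{pr}_0$-probability at most $e^{-M_0n}+ne^{-n^2}$. Take $M_0$ large and apply (3). □

### *Proof of Lemma 5*

Rescale the noise columns to be standard normal. Form $l=\lceil\delta p/n\rceil$ disjoint blocks of noise nodes. Each block has a complete set $S$ of $n-2$ nodes, and $\lceil\delta n\rceil$ further nodes $y$ joined to all of $S$. The blocks use at most $n+3\delta p$ nodes. Join each remaining noise node to the set $(S\setminus\{v\})\cup\{y\}$ that maximizes its $R^2$, over all blocks, $v$ and $y$. The resulting graph is decomposable, with cliques of at most $n-1$ nodes.

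We claim that a given remaining node satisfies, with probability $1-o(1)$,

$$1-R^2\le8(\log n)^6/(n^3l).\tag{A5}$$

Let $x$ be its column, consider one block, and identify the nodes $y$ with their columns. Use the subscript $\perp$ for projection on the plane orthogonal to the columns of $X_S$. Choose $y$ to minimize the acute angle $\Theta$ between the lines through $x_\perp$ and $y_\perp$. With the appropriate sign, $a=\pm\|x_\perp\|/\|y_\perp\|$ gives $\|x_\perp-ay_\perp\|\le\Theta\|x_\perp\|$. Write

$$x-ay=X_S\phi+(x_\perp-ay_\perp).$$

The distance from $x$ to the span of $y$ and $X_{S\setminus\{v\}}$ is at most $\Theta\|x_\perp\|+|\phi_v|\chi_v$. Here $\chi_v$ is the distance from $X_v$ to the span of $X_{S\setminus\{v\}}$, and $\chi_v^2$ is chi-squared with three degrees of freedom. Thus $\max_v\chi_v\le\log n$, except with probability smaller than any power of $n$.

Given $X_S$ and the projections on the plane, $\phi\sim N\{0,(1+a^2)(X_S'X_S)^{-1}\}$. Moreover $a=O_p(1)$ and $E\operatorname{tr}\{(X_S'X_S)^{-1}\}=n-2$. Hence the event

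$$\|x_\perp\|\le\log n,\qquad\|\phi\|\le n^{1/2}\log n,\qquad\|x\|^2\ge n/2$$

has probability $1-o(1)$. It is independent of $\Theta$, because the angles of the $y_\perp$ are independent of their lengths, of $x$ and of $X_S$. The direction $\phi/\|\phi\|$ is uniform and independent of both the event and $\Theta$, by invariance under right multiplication of $X_S$ by orthogonal matrices.

Put $\zeta=(\log n)/(nl^{1/2})$. Then $\mathrm{pr}(\Theta\le\zeta)\ge1-e^{-cn\zeta}$. Representing the direction as a normalized Gaussian vector gives

$$\mathrm{pr}\big(\min_v|\phi_v|\le\zeta n^{-1/2}\|\phi\|\big)\ge1-e^{-cn\zeta}-e^{-cn}.$$

When all these events occur, the distance is at most $2\zeta(\log n)^2$, which gives (A5). Since $l\le n$, one block achieves (A5) with probability at least $\{1-o(1)\}(1-e^{-cn\zeta})^2$.

By spherical symmetry, the conditional probability that a block achieves (A5) does not depend on $x$, and the blocks are independent given $x$. If $l\le\log n$, this probability tends to one. Otherwise $l$ times this probability diverges. The claim follows, and by Markov's inequality (A5) holds for a fraction $1-o_p(1)$ of the remaining nodes. Each of these has $\xi_v\ge\log(n^2p)-o(\log n)$.

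The graph has $k$ edges, where $cnp\le k\le np-n^2/2$. Adjoin any graph $H$ on $A$ from the model space. The prior factor is at least $(n/p)^ke^{-O(np)}$, and by (2) the constants $K_{d_v}$ at noise nodes contribute $n^{-k}e^{O(np)}$. The logarithm of the ratio of the weight to $Q(H)$ is therefore at least

$$-(np-\tfrac12n^2)\log p+\tfrac12n(p-n)\log(n^2p)-O(\delta np\log n).$$

Since $n^2\log(p/n)\le np$, this equals $\Psi-O(\delta np\log n)$. Summing over $H$ completes the proof. □

## References

Berger, J. O. & Pericchi, L. (2001). Objective Bayesian methods for model selection: introduction and comparison. In *Model Selection*, IMS Lecture Notes – Monograph Series 38, pp. 135–207.

Carvalho, C. M. & Scott, J. G. (2009). Objective Bayesian model selection in Gaussian graphical models. *Biometrika* **96**, 497–512.

Castillo, I. & Roquain, E. (2020). On spike and slab empirical Bayes multiple testing. *Ann. Statist.* **48**, 2548–74.

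Consonni, G. & La Rocca, L. (2012). Objective Bayes factors for Gaussian directed acyclic graphical models. *Scand. J. Statist.* **39**, 743–56.

Johnstone, I. M. & Silverman, B. W. (2004). Needles and straw in haystacks: empirical Bayes estimates of possibly sparse sequences. *Ann. Statist.* **32**, 1594–649.

Lauritzen, S. L. (1996). *Graphical Models*. Oxford: Clarendon Press.

Lee, K. & Cao, X. (2021). Bayesian inference for high-dimensional decomposable graphs. arXiv:2004.08102.

Niu, Y., Pati, D. & Mallick, B. K. (2021). Bayesian graph selection consistency under model misspecification. *Bernoulli* **27**, 637–72.

O'Hagan, A. (1995). Fractional Bayes factors for model comparison. *J. R. Statist. Soc.* B **57**, 99–138.

Scott, J. G. & Berger, J. O. (2006). An exploration of aspects of Bayesian multiple testing. *J. Statist. Plan. Infer.* **136**, 2144–62.

Scott, J. G. & Berger, J. O. (2010). Bayes and empirical-Bayes multiplicity adjustment in the variable-selection problem. *Ann. Statist.* **38**, 2587–619.

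Womack, A. & Taylor-Rodríguez, D. (2026). Bayesian multiplicity correction in the probabilistic forward stepwise framework. arXiv:2605.29189.
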